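# Principal varying coefficient estimation without a sparsity constraint: design-free bounds, the global oracle property and the minimax rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the rank-constrained group SCAD estimator of a high-dimensional principal varying coefficient model. Zhao, Zhang, Wang, Li and Lian (2019) bounded the risk of its global minimizer under a sparse eigenvalue condition, after adding a sparsity constraint whose removal they left open. We remove both the constraint and the eigenvalue condition. The resulting oracle inequality has leading constant arbitrarily close to one and allows $\log(ep/s)$ in place of $\log p$. When sparse eigenvalues are controlled, only weak coefficient functions pay the factor $\log p$, and the global minimizer equals the oracle estimator at a signal strength that can be as small as $\sqrt{(r+\log p)/n}$. We also determine the minimax in-sample prediction rate over Hölder classes and attain it adaptively.

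**Keywords:** B-splines; global minimizer; minimax rate; oracle inequality; ultra-high dimensionality

## 1. Introduction

In a varying coefficient model (VCM) [1,2], the regression coefficients are functions of an observed index variable. One observes independent copies $(Y_i,T_i,X_i)$, $i=1,\dots,n$, with

$$Y_i=g^{\mathrm T}(T_i)X_i+\epsilon_i,\tag{1}$$

where $X_i\in\mathbb R^p$, $T_i\in[0,1]$, and $g=(g_1,\dots,g_p)^{\mathrm T}$ is unknown. Two structural assumptions make the problem manageable for large $p$. The first is that only $s$ of the functions are nonzero [3–5]. The second is that they are all linear combinations of $r$ unknown functions. This gives the principal VCM (PVCM) of Jiang et al. [6]. Related reduced-rank models with several responses appear in [7,8].

Zhao et al. [9] combined the two assumptions. They expanded each $g_j$ in $K$ B-splines, constrained the rank of the coefficient matrix, and applied the SCAD penalty [10] to its columns. Their Theorem 3.2 bounds the squared prediction error of the global minimizer by a multiple of

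$$\text{approximation error}+r(K+s-r)+s\log p .$$

That theorem has two restrictions. First, it concerns a modified problem in which at most $s_{\max}$ columns may be nonzero. The authors ignore this constraint in computation and state that they do not know how to prove the bound without it. Second, it needs two-sided sparse eigenvalue bounds, which force $n\ge sK$. The sample must therefore be large enough to fit the active functions with no rank reduction at all.

We improve this theorem in three directions.

1. The bound holds for the original estimator and for every design (Theorem 3.1), with a better leading constant and a better logarithmic term.
2. Under a sparse eigenvalue condition, $s\log p$ improves to $s_1\log p$, where $s_1$ counts the weak functions (Theorem 3.2). When no function is weak, the global minimizer is exactly the oracle estimator, under a weaker condition on the penalty level than the one used in [9] for local minimality (Theorem 3.3).
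3. A data-driven version attains the minimax rate over Hölder classes, which we identify up to constants (Theorems 4.1 and 4.2).

The closest earlier results are the following. For multivariate linear regression with a sparse low-rank coefficient matrix, Bunea et al. [11] and She [12] gave design-free bounds for $\ell_0$-type penalties, and [12] also treats SCAD. In that model the design multiplies the coefficient matrix on one side, so the fitted values again form a low-rank matrix. Model (1) has no such structure. Moreover, the thresholding argument that [9] takes from [12] to handle SCAD involves the operator norm of the design, and the sparsity constraint is what keeps that norm of order $\sqrt n$. Law et al. [13] obtained a nearly optimal design-free bound for rank-constrained least squares without variable selection. For linear regression, global minimizers of concave penalized criteria were studied by Zhang and Zhang [14], and bounds of the form $s+s_1\log p$ appear in Feng and Zhang [15]. Xue and Qu [4] studied global optimality in the VCM without a rank constraint.

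Our proofs use two existing tools. One is a dimension-free entropy bound for normalized polynomial images, which Zheng [16] derived from Warren's theorem [17]; see also [18]. The other is Maurey's random sparsification [19], used in the manner of Oliveira's transfer principle [20]. They fit together because deleting and rescaling columns of a matrix never increases its rank.

Section 2 introduces the notation and a uniform bound on the noise. Section 3 treats the penalized estimator, and Section 4 treats adaptation and the minimax rate. Section 5 concludes. All proofs are in the Appendix.

## 2. Principal varying coefficient models with an arbitrary design

Let $B=(B_1,\dots,B_K)^{\mathrm T}$ be the B-spline basis of order $\ell$ with equally spaced knots, scaled so that $\sum_kB_k=\sqrt K$. We approximate $g_j$ by $B^{\mathrm T}\theta_j$ and identify $\theta=(\theta_1^{\mathrm T},\dots,\theta_p^{\mathrm T})^{\mathrm T}$ with the $K\times p$ matrix $\Theta=(\theta_1,\dots,\theta_p)$. For $1\le r\le K$, put

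$$\mathcal M_r=\{\theta:\operatorname{rank}\Theta\le r\},\qquad \operatorname{supp}\theta=\{j:\theta_j\ne0\},\qquad s(\theta)=|\operatorname{supp}\theta|.$$

Let $Z_j$ be the $n\times K$ matrix with rows $X_{ij}B^{\mathrm T}(T_i)$. Write $Z=(Z_1,\dots,Z_p)$ and $Z_J=(Z_j)_{j\in J}$. Model (1) reads $Y=f+e$, with $f_i=g^{\mathrm T}(T_i)X_i$ and $e=(\epsilon_1,\dots,\epsilon_n)^{\mathrm T}$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{op}$ for the operator norm and $\|\cdot\|_*$ for the nuclear norm.

Except in Theorem 4.2, probabilities and expectations are conditional on the design $(T_i,X_i)_{i\le n}$. Our only standing assumption is the following.

**(A)** $E\exp\langle v,e\rangle\le\exp(\sigma^2\|v\|^2/2)$ for all $v\in\mathbb R^n$.

This holds for errors that are independent and sub-Gaussian given the design.

**Proposition 2.1.** *There is a numerical constant $A$ with the following property. Assume* (A), *fix $S\subset\{1,\dots,p\}$, $k\in[1,p]$ and $t>0$, and put*
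$$H=r(K+|S|-r)+k+t.$$
*With probability at least $1-e^{-t}$, for all $\theta\in\mathcal M_r$ and $c\in\mathbb R$,*

$$\langle e,Z\theta-cf\rangle^2\le A\sigma^2\Big\{H+\Big(r+\log\frac pk\Big)|\operatorname{supp}\theta\setminus S|\Big\}\|Z\theta-cf\|^2.\tag{2}$$

The letter $A$ denotes this constant throughout.

**Remark 2.1.** The proposition follows from the entropy bound of [16] and a weighted union bound. It suffices for an $\ell_0$ penalty. It does not directly handle SCAD, because a matrix with many tiny columns has large support but almost no penalty.

## 3. Variable selection in PVCM without a sparsity constraint

The SCAD penalty with parameter $a>2$ is given by $p_\lambda(0)=0$ and $p_\lambda'(x)=\min\{\lambda,(a\lambda-x)_+/(a-1)\}$. With $b=(a+1)/2$, it satisfies

$$\lambda\min(x,\lambda)\le p_\lambda(x)\le b\lambda^2.\tag{3}$$

Equality holds on the left for $x\le\lambda$ and on the right for $x\ge a\lambda$. Put $\mathrm{pen}_J(\theta)=n\sum_{j\in J}p_\lambda(\|\theta_j\|)$, omitting $J$ when it is $\{1,\dots,p\}$. The estimator proposed in [9] solves

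$$\min_{\theta\in\mathcal M_r}Q(\theta),\qquad Q(\theta)=\|Y-Z\theta\|^2+\mathrm{pen}(\theta).\tag{4}$$

Let $\kappa>0$ be any number with $\max_j\|Z_j\|_{op}^2\le n\kappa$. This is an observable scale for $\lambda$ and places no restriction on the design. For a degenerate design the infimum in (4) need not be attained, so our main result also covers approximate minimizers.

**Theorem 3.1.** *Assume* (A). *Let $\eta\in(0,1)$, $k\in[1,p]$ and*

$$n\lambda^2\ge16A\sigma^2\max(\kappa,\eta^{-1})\{r+\log(p/k)\}.\tag{5}$$

*For each $t>0$, with probability at least $1-e^{-t}$, all $\widehat\theta,\theta\in\mathcal M_r$ satisfy*

$$\begin{aligned}(1-\eta)\|Z\widehat\theta-f\|^2+\tfrac12\mathrm{pen}(\widehat\theta)\le{}&(1+\eta)\|Z\theta-f\|^2+\tfrac32\mathrm{pen}(\theta)\\&+\frac{2A\sigma^2}{\eta}\{r(K-r)+k+t\}+Q(\widehat\theta)-Q(\theta).\end{aligned}\tag{6}$$

*The same holds with $\kappa=1$ for the standardized penalty, in which $\|\theta_j\|$ is replaced by $\|Z_j\theta_j\|/\sqrt n$.*

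For a global minimizer, $Q(\widehat\theta)-Q(\theta)\le0$. Taking $\eta=1/2$, using $\mathrm{pen}(\theta)\le bn\lambda^2s(\theta)$ and integrating over $t$ gives the following.

**Corollary 3.1.** *Assume* (A). *Let $n\lambda^2=C_\lambda\sigma^2\{r+\log(p/k)\}$ with $C_\lambda\ge16A\max(\kappa,2)$, and let $\widehat\theta\in\mathcal M_r$ come within $\sigma^2$ of the infimum in* (4). *For every design and every $\theta\in\mathcal M_r$,*

$$E\|Z\widehat\theta-f\|^2\le3\|Z\theta-f\|^2+C\sigma^2\Big\{r(K+s(\theta)-r)+s(\theta)\log\frac pk+k\Big\},$$

*where $C$ depends only on $a$ and $C_\lambda$.*

**Remark 3.1.** Take $k=1$ and write $f=Z\theta_0+R$, where $\theta_0$ is a spline approximation of $g$. The triangle inequality then gives the bound of [9, Theorem 3.2] for the same order of $\lambda$. (The extra $C\sigma^2$ is absorbed unless $r=K$ and $\theta=0$.) No sparsity constraint, eigenvalue condition or assumption on the law of $T$ is used. Taking $k=s(\theta)$ replaces $\log p$ by $\log(ep/s(\theta))$. In (6) the comparator is charged only through its penalty, so it may have many small nonzero columns.

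We next show that eigenvalue conditions, when available, give stronger conclusions than those of [9]. In the rest of this section the penalty is the unstandardized one.

**(B)** For some integer $m$ and some $\phi>0$, the eigenvalues of $Z_J^{\mathrm T}Z_J/n$ lie in $[\phi,\kappa]$ whenever $|J|\le m$.

Fix $\theta_0\in\mathcal M_r$ with support $S$ of size $s\ge1$, and fix $t>0$. Put $R=f-Z\theta_0$ and

$$\rho^2=\frac{\sigma^2\{r(K+s-r)+t\}+\|R\|^2}{n}.$$

This is the order of the error bound available when $S$ is known. It does not involve $p$.

**Theorem 3.2.** *There are constants $C_1,C_2,C$, depending only on $(a,\phi,\kappa)$, for which the following holds. Assume* (A), (B),
$$n\lambda^2\ge C_1\sigma^2(r+\log p)\quad\text{and}\quad m\ge C_1(s+\rho^2/\lambda^2).$$
*Let $s_1=|\{j\in S:\|\theta_{0j}\|<C_2\lambda\}|$. With probability at least $1-e^{-t}$, problem* (4) *has a global minimizer, and every global minimizer satisfies*

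$$\frac1n\|Z(\widehat\theta-\theta_0)\|^2+\|\widehat\theta-\theta_0\|^2\le C(\rho^2+s_1\lambda^2),\qquad|\operatorname{supp}\widehat\theta\setminus S|\le C\Big(s_1+\frac{\rho^2}{\lambda^2}\Big).$$

For the smallest allowed $\lambda$, the first bound replaces $s\log p$ by $s_1\log p$. The second shows that the global minimizer is automatically sparse. The required order $m$ is $O(s)$ when $\rho^2=O(s\lambda^2)$, and is larger otherwise.

An *oracle estimator* is a minimizer of $\|Y-Z\theta\|^2$ over those $\theta\in\mathcal M_r$ that are supported in $S$. Let $\nu\ge0$ be the $r$th singular value of $\Theta_0$, with the convention $\rho/0=\infty$, and put

$$\omega=\sigma\sqrt{\frac{r+\log p+t}{n}}+\frac{\|R\|}{\sqrt n}.$$

**Theorem 3.3.** *There is a constant $C_3$, depending only on $(a,\phi,\kappa)$, for which the following holds. In addition to the conditions of Theorem 3.2, suppose that*

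$$\min_{j\in S}\|\theta_{0j}\|\ge C_2\lambda,\qquad\lambda\ge C_3\Big\{\omega+\rho\min\Big(1,\frac\rho\nu\Big)\Big\}.\tag{7}$$

*With probability at least $1-2e^{-t}$, the global minimizers of* (4) *are exactly the oracle estimators, and each has support $S$.*

**Remark 3.2.** Corollary 3.1 of [9] shows that the oracle estimator is a local minimizer when

$$\min_{j\in S}\|\theta_{0j}\|\gg\lambda\gg\sqrt{K\log(Kp)/n}+\sqrt{r(K+s)/n}+\|R\|/\sqrt n.$$

For fixed $\sigma$, this implies (7) with a slowly diverging $t$. Theorem 3.3 thus upgrades local to global optimality, at the price of assuming (B) in place of an eigenvalue condition on $Z_S$ alone.

Condition (7) can also be much weaker. Suppose that $r$ and $s$ are bounded, $\nu$ is bounded below, $\log p\le n$, and $\|R\|^2=O(nK^{-2d})$ with $d>1$. With $K\asymp n^{1/(2d)}$ and $t=\log p$, it allows signals of order $\sqrt{\log p/n}$, as in a linear model. With the same bound on $R$, the condition of [9] needs signals of order at least $(\log p/n)^{d/(2d+1)}$, whatever $K$ is. The gain arises because, once the latent functions are well estimated, each predictor is effectively tested in $r$ directions and not in $K$.

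## 4. Minimax results

### 4.1. Choice of the tuning parameters

Let $\alpha=(K,r,k)$ range over the integers with $K\ge\ell$, $1\le r\le K$ and $1\le k\le p$. Let $Q_\alpha$ be criterion (4) with the standardized penalty and $n\lambda^2=32A\sigma^2\{r+\log(p/k)\}$. Following the weighted approach to model selection [21], define

$$\mathrm{IC}(\alpha,\theta)=Q_\alpha(\theta)+4A\sigma^2(rK+k).$$

Choose a pair $(\widehat\alpha,\widehat\theta)$ that comes within $\sigma^2$ of the infimum of IC, and let $\widehat f$ be its vector of fitted values.

**Theorem 4.1.** *Assume* (A). *For every design, every $K\ge\ell$, $1\le r\le K$ and $1\le s\le p$, and every $\theta\in\mathcal M_r$ with $s(\theta)\le s$,*

$$E\|\widehat f-f\|^2\le3\|Z\theta-f\|^2+C\sigma^2\{r(K+s)+s\log(ep/s)\},$$

*where $C$ depends only on $a$.*

### 4.2. The minimax rate

Fix $0<d\le\ell$ and $\Lambda>0$. For $1\le r\le s\le p$, let $\mathcal G$ consist of all $g$ such that at most $s$ components are nonzero, the components span a space of dimension at most $r$, and each component has Hölder norm of order $d$ at most $\Lambda$. Define

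$$\psi_n=s^{\frac1{2d+1}}\Big(\frac rn\Big)^{\frac{2d}{2d+1}}+\frac{s\min\{r,n^{1/(2d+1)}\}}{n}+\frac{s\log(ep/s)}n.$$

In the next theorem, expectations are also taken over the design.

**Theorem 4.2.**

(i) *If* (A) *holds and $E[XX^{\mathrm T}\mid T]\preceq\bar\kappa I$, then for every $n$,*
$$\sup_{g\in\mathcal G}\frac1nE\|\widehat f-f\|^2\le C\psi_n.$$

(ii) *Let $T\sim U[0,1]$, $X\sim N(0,I_p)$ and $\epsilon\sim N(0,\sigma^2)$ be independent. If $\psi_n\le1$, then every estimator $\widetilde f$ satisfies*
$$\sup_{g\in\mathcal G}\frac1nE\|\widetilde f-f\|^2\ge c\psi_n.$$

*The constants $c,C>0$ depend only on $(a,\ell,d,\Lambda,\sigma,\bar\kappa)$.*

**Remark 4.1.** The three terms are the costs of estimating the latent functions, the loadings and the support. The estimator uses none of $r,s,d,\Lambda$. For $r=s$ the rate takes the familiar form $sn^{-2d/(2d+1)}+s\log(ep/s)/n$; see [5] for a minimax study of the sparse VCM.

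**Remark 4.2.** The theorem covers cases that an eigenvalue condition excludes. Take $r=1$, $d>1$, $p=n^2$ and $s\asymp n^\beta$ with $1-1/(2d)<\beta<1$. Then $\psi_n\asymp s\log n/n\to0$. Making the bias bound $sK^{-2d}$ this small requires $K\gtrsim(n/\log n)^{1/(2d)}$. Hence $sK\gg n$, and $Z_S^{\mathrm T}Z_S$ is singular.

## 5. Conclusion

The rank-constrained group SCAD estimator needs neither a sparsity constraint nor an eigenvalue condition for prediction. With data-driven tuning, its standardized version is minimax optimal for in-sample prediction. Under a sparse eigenvalue condition, the global minimizer also estimates the coefficients and recovers the support.

Our results concern exact or approximate global minimizers, and we do not show that a particular algorithm finds one. The tuning rule requires a known bound $\sigma$ on the noise level. We also do not claim that the term $\rho\min(1,\rho/\nu)$ in (7) is the smallest possible.

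## Appendix

The first lemma is a sub-Gaussian form of [16, Lemma A.1]. We include the argument for completeness.

**Lemma A.1.** *Assume* (A), *and let $F:\mathbb R^q\to\mathbb R^n$, $q\ge1$, be a polynomial map of degree at most two. There is a numerical constant $A_0$ such that, with probability at least $1-e^{-t}$,*
$$\langle e,F(x)\rangle^2\le A_0\sigma^2(q+t)\|F(x)\|^2\quad\text{for all }x.$$
*In particular, a fixed matrix $G$ of rank at most $r$ satisfies $\|Ge\|^2\le A_0\sigma^2(r+t)\|G\|_{op}^2$ with the same probability.*

**Proof.** Let $U=\{F(x)/\|F(x)\|:F(x)\ne0\}$. Take $M\ge2$ points of $U$ at pairwise distance at least $\varepsilon\in(0,1]$. A standard Gaussian vector has inner products of opposite signs with two given points with probability at least $\varepsilon/\pi$. Put $N=\max\{q,\lceil2\pi\varepsilon^{-1}\log M\rceil\}$. Since $\binom M2e^{-N\varepsilon/\pi}<1$, there are $w_1,\dots,w_N$ that give the $M$ points distinct strict sign patterns.

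Warren's theorem [17] says that $N\ge q$ polynomials of degree at most two in $q$ variables have at most $(8eN/q)^q$ strict sign patterns. Apply it to the polynomials $\langle w_l,F(x)\rangle$. With $y=q^{-1}\log M$, it gives
$$e^y\le8e(1+2\pi y/\varepsilon)\le(32\pi e/\varepsilon)e^{y/2}.$$
Thus $\log M\le2q\log(32\pi e/\varepsilon)$, and the entropy integral of $U\cup\{0\}$ is $O(\sqrt q)$. The tail form of Dudley's inequality [22, Theorem 8.1.6] gives the first claim. For the second, let $F$ be a linear parametrization of the row space of $G$. ∎

**Proof of Proposition 2.1.** Fix $J\subset S^c$ and put $h=|S|+|J|$. Consider the matrices of rank at most $r$ supported in $S\cup J$.

If $r\le K/2$, they are products of a $K\times r$ and an $r\times h$ matrix, which use $r(K+h)\le2r(K+h-r)$ parameters. If $r>K/2$, they lie in a linear space of dimension $Kh\le2r(K+h-r)$. In both cases the vectors $Z\theta-cf$ lie in the image of a polynomial map of degree at most two in $q_J\le2r(K+h-r)+1$ variables.

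Apply Lemma A.1 with $t_J=t+k+|J|\log(p/k)$. The total failure probability is at most
$$\sum_Je^{-t_J}\le e^{-t-k}(1+k/p)^p\le e^{-t}.$$
Since $q_J+t_J\le2\{H+(r+\log(p/k))|J|\}$, inequality (2) holds with $A=2A_0$. ∎

The next lemma replaces the support size in (2) by the penalty.

**Lemma A.2.** *Suppose that* (5) *holds. On the event of Proposition 2.1, every $\theta\in\mathcal M_r$ satisfies*

$$\Big|Q(\theta)-\|e\|^2-\|Z\theta-f\|^2-\mathrm{pen}(\theta)\Big|\le\eta\|Z\theta-f\|^2+\tfrac12\mathrm{pen}_{S^c}(\theta)+\frac{A\sigma^2H}\eta.\tag{A1}$$

*This also holds for the standardized penalty, with $\kappa=1$.*

**Proof.** The left side equals $2|\langle e,Z\theta-f\rangle|$. Let $x_j$ be the argument of $p_\lambda$ for column $j$. For either penalty, $\|Z_j\theta_j\|^2\le n\kappa x_j^2$. Put

$$\beta=\frac{A\sigma^2\{r+\log(p/k)\}}\eta,\qquad\tau^2=\frac\beta{\eta n\kappa},\qquad\pi_j=\min(1,x_j/\tau).$$

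Keeping the data fixed, define a random vector $\theta'$ as follows. For $j\in S$, let $\theta_j'=\theta_j$. Independently for each $j\notin S$, let $\theta'_j=\theta_j/\pi_j$ with probability $\pi_j$, and let $\theta_j'=0$ otherwise. Every realization of $\theta'$ lies in $\mathcal M_r$.

Write $E'$ for expectation over this randomization. Then $E'Z\theta'=Z\theta$ and $E'|\operatorname{supp}\theta'\setminus S|=\sum_{j\notin S}\pi_j$. Moreover,

$$E'\|Z\theta'-f\|^2-\|Z\theta-f\|^2=\sum_{j\notin S,\ 0<\pi_j<1}(\pi_j^{-1}-1)\|Z_j\theta_j\|^2\le n\kappa\tau^2\sum_{j\notin S}\pi_j.$$

By (2) and $2xy\le\eta x^2+y^2/\eta$, every realization satisfies
$$2|\langle e,Z\theta'-f\rangle|\le\eta\|Z\theta'-f\|^2+A\sigma^2H/\eta+\beta|\operatorname{supp}\theta'\setminus S|.$$
Taking $E'$ and using Jensen's inequality gives
$$2|\langle e,Z\theta-f\rangle|\le\eta\|Z\theta-f\|^2+A\sigma^2H/\eta+2\beta\sum_{j\notin S}\pi_j.$$
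Condition (5) implies $2\beta\le n\lambda^2/2$ and $2\beta/\tau=2\sqrt{\beta\eta n\kappa}\le n\lambda/2$. By (3),
$$2\beta\pi_j\le\tfrac n2\min(\lambda^2,\lambda x_j)\le\tfrac n2p_\lambda(x_j).$$
Summing over $j\notin S$ proves (A1). ∎

**Proof of Theorem 3.1.** Take $S=\emptyset$. Use (A1) to bound $Q(\widehat\theta)$ from below and $Q(\theta)$ from above, and subtract. ∎

In the proofs of Theorems 3.2 and 3.3, $S=\operatorname{supp}\theta_0$, and we write

$$V(\delta)=\|Z\delta\|^2+\mathrm{pen}_{S^c}(\delta),\qquad C_0=\max(1,\kappa)/\phi.$$

**Lemma A.3.** *Under* (B), *if $s+1+\mathrm{pen}_{S^c}(\delta)/(n\lambda^2)\le m$, then $n\|\delta\|^2\le C_0V(\delta)$.*

**Proof.** Let $J=\{j\notin S:0<\|\delta_j\|<\lambda\}$ and $w=\sum_{j\in J}\|\delta_j\|$, so that $\mathrm{pen}_J(\delta)=n\lambda w$. If $J$ is empty, put $\delta'=\delta$. Otherwise draw $h=\lceil w/\lambda\rceil$ independent indices from $J$, with probabilities $\|\delta_j\|/w$. Let $\delta'$ agree with $\delta$ outside $J$. For $j\in J$, let $\delta'_j$ be $(w/h)\delta_j/\|\delta_j\|$ times the number of draws equal to $j$.

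In both cases $E'\delta'=\delta$. Each nonzero column outside $S\cup J$ has penalty at least $n\lambda^2$, so $s(\delta')\le m$. When $J$ is nonempty, $E'\|Z(\delta'-\delta)\|^2\le n\kappa w^2/h\le n\kappa\lambda w$. Therefore
$$n\phi\|\delta\|^2\le n\phi E'\|\delta'\|^2\le E'\|Z\delta'\|^2\le\|Z\delta\|^2+\kappa\,\mathrm{pen}_J(\delta).\qquad∎$$

**Proof of Theorem 3.2.** Put $M_0=\sqrt{8bC_0}$ and $C_2=a+M_0+1$. In this proof and the next, $C$ denotes constants that depend on $(a,\phi,\kappa)$ but not on the choice of $C_1$ or $C_3$. Since $p_\lambda$ is constant beyond $a\lambda$,

$$p_\lambda(\|v\|)-p_\lambda(\|v'\|)\le b\lambda^2\,1\{\|v-v'\|\ge M_0\lambda\}\le\frac{\|v-v'\|^2}{8C_0}\quad\text{if }\|v\|\ge(a+M_0)\lambda.\tag{A2}$$

Work on the event of Proposition 2.1 with $k=1$, for which $\sigma^2H\le2n\rho^2$. For large $C_1$, condition (5) holds with $\eta=1/2$. Define
$$\mathcal L=\{\theta\in\mathcal M_r:Q(\theta)\le Q(\theta_0)\}.$$

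*Error bound.* Let $\theta\in\mathcal L$. Applying (A1) to $\theta$ and to $\theta_0$ gives
$$\tfrac12\|Z\theta-f\|^2+\tfrac12\mathrm{pen}_{S^c}(\theta)\le\tfrac32\|R\|^2+4A\sigma^2H+\mathrm{pen}_S(\theta_0)-\mathrm{pen}_S(\theta).$$
Since $\|Z(\theta-\theta_0)\|^2\le2\|Z\theta-f\|^2+2\|R\|^2$, it follows that

$$V(\theta-\theta_0)\le Cn\rho^2+4\{\mathrm{pen}_S(\theta_0)-\mathrm{pen}_S(\theta)\}.\tag{A3}$$

In particular, $\mathrm{pen}_{S^c}(\theta)\le Cn(\rho^2+s\lambda^2)$. For large $C_1$, Lemma A.3 therefore applies to every vector that agrees outside $S$ with an element of $\mathcal L$.

In (A3), bound the $s_1$ weak columns by (3) and the other columns of $S$ by (A2). With Lemma A.3, this gives
$$V(\theta-\theta_0)\le Cn\rho^2+4bs_1n\lambda^2+\tfrac12V(\theta-\theta_0).$$
Consequently

$$V(\theta-\theta_0)+n\|\theta-\theta_0\|^2\le Cn(\rho^2+s_1\lambda^2)\quad\text{for all }\theta\in\mathcal L.\tag{A4}$$

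The set $\mathcal L$ is thus nonempty, closed and bounded. So a global minimizer exists, and (A4) applies to every global minimizer $\widehat\theta$.

*Support bound.* By (A4), at most $C(s_1+\rho^2/\lambda^2)$ columns of $\widehat\theta$ outside $S$ have norm at least $\lambda$. Now suppose that $0<\|\widehat\theta_j\|<\lambda$, and put $v_j=\widehat\theta_j/\|\widehat\theta_j\|$. Rescaling column $j$ preserves the rank constraint, so stationarity gives

$$\langle Y-Z\widehat\theta,Z_jv_j\rangle=n\lambda/2.\tag{A5}$$

Take any $h$ such indices outside $S$, with $1\le h\le m$. Let $v$ have the columns $v_j$ at these indices and zeros elsewhere. Then $v\in\mathcal M_r$ and $\|Zv\|^2\le n\kappa h$. Sum (A5) over these indices, write $Y-Z\widehat\theta=e+(f-Z\widehat\theta)$, and apply (2) with $c=0$. After squaring, we get
$$hn\lambda^2\le8\kappa\big\{A\sigma^2H+A\sigma^2h(r+\log p)+\|f-Z\widehat\theta\|^2\big\}.$$
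For large $C_1$ this gives $h\le C(s_1+\rho^2/\lambda^2)<m$. Hence there are fewer than $m$ such indices, and the same bound applies to their total number. ∎

For a matrix $U$, let $P_U$ and $P_U'$ be the orthogonal projections onto its column space and its row space. The following perturbation bounds are standard.

**Lemma A.4.** *Let $U$ have rank $r$ and smallest nonzero singular value $\nu$. Let $\widetilde U$ have rank at most $r$, with $h=\|\widetilde U-U\|\le\nu/2$. Then the $r$th singular value of $\widetilde U$ is at least $\nu/2$, and*
$$\max\{\|(I-P_U)P_{\widetilde U}\|,\ \|(I-P_{\widetilde U})P_U\|\}\le2h/\nu,\qquad\|(I-P_U)\widetilde U(I-P'_U)\|_*\le2h^2/\nu.$$
*The first bound also holds for the row projections.*

**Proof.** Weyl's inequality gives the claim on the singular value, so the pseudoinverse satisfies $\|\widetilde U^+\|_{op}\le2/\nu$. Put $D=\widetilde U-U$. The bounds follow from the identities
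$$(I-P_U)P_{\widetilde U}=(I-P_U)D\widetilde U^+,\qquad(I-P_{\widetilde U})P_U=-(I-P_{\widetilde U})DU^+,$$
$$(I-P_U)\widetilde U(I-P_U')=(I-P_U)D\widetilde U^+D(I-P_U').$$
For the row projections, transpose $U$ and $\widetilde U$. ∎

**Proof of Theorem 3.3.** We stay on the event of the previous proof, now with $s_1=0$. Let $\widehat\theta$ be any global minimizer. Let $\theta^o$ be any oracle estimator; one exists because $Z_S$ is injective. The vector $\theta_0$ has the largest possible penalty among vectors supported in $S$, so $\theta^o\in\mathcal L$.

By (A4), each $\theta\in\mathcal L$ satisfies $\|\theta-\theta_0\|\le C\rho$ and $\|Z\theta-f\|\le C\sqrt n\rho$. Combine this with (2) for $c=0$ and with (B). For all $\theta\in\mathcal L$ and all unit vectors $v\in\mathcal M_1$ supported in $S$, we obtain

$$\max_j\|Z_j^{\mathrm T}(Y-Z\theta)\|\le Cn(\omega+\rho),\qquad|\langle Y-Z\theta,Zv\rangle|\le Cn\rho.\tag{A6}$$

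We first choose a large constant $\Gamma\ge1$, as required in Case 2, and then choose $C_3$. The constants $C$ depend on neither.

*Case 1: $\nu\le\Gamma\rho$.* Here $\lambda\ge(C_3/\Gamma)(\omega+\rho)$. For large $C_3$, we have $\|\widehat\theta-\theta_0\|<\lambda$, and the first bound in (A6) is smaller than $n\lambda/2$. By (A5), $\widehat\theta$ vanishes outside $S$. Its columns in $S$ have norm above $a\lambda$, so $\mathrm{pen}(\theta^o)\le\mathrm{pen}(\widehat\theta)$. We also have $\|Y-Z\theta^o\|\le\|Y-Z\widehat\theta\|$ and $Q(\widehat\theta)\le Q(\theta^o)$. All three inequalities must therefore be equalities, which proves the claim in this case.

*Case 2: $\nu>\Gamma\rho$.* Here $\omega+\rho^2/\nu\le\lambda/C_3$. For large $\Gamma$, all points of $\mathcal L$ lie within $\nu/8$ of $\theta_0$. We identify vectors supported in $S$ with $K\times s$ matrices. Write $P_0,P_0'$ for the projections of $\Theta_0$, and $P_1,P_1'$ for those of $\Theta^o$.

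*Step 1: linearization of the oracle estimator.* Let $u=Y-Z\theta^o$, and let $W$ be the matrix with columns $Z_j^{\mathrm T}u$, $j\in S$. By (A6), $\|W\|_{op}\le Cn\rho$. The perturbations $(I+\varepsilon G)\Theta^o$ and $\Theta^o(I+\varepsilon G)$ are feasible for the oracle problem. Stationarity thus gives $W(\Theta^o)^{\mathrm T}=0$ and $(\Theta^o)^{\mathrm T}W=0$, that is,

$$W=(I-P_1)W(I-P_1').\tag{A7}$$

Let $\mathcal T=\{x\in\mathbb R^{K\times s}:(I-P_0)x(I-P_0')=0\}$, and let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto $Z\mathcal T$. Neither depends on $e$. Every $x\in\mathcal T$ equals $P_0x+(I-P_0)xP_0'$. Hence (A7) and Lemma A.4 give
$$|\langle u,Zx\rangle|=|\langle W,x\rangle|\le(\|P_0W\|+\|WP_0'\|)\|x\|\le Cn(\rho^2/\nu)\|x\|.$$
By (B), it follows that $\|\Pi u\|\le C\sqrt n\rho^2/\nu$.

Write $\theta^o-\theta_0=x+y$, where $y=(I-P_0)\Theta^o(I-P_0')$ and $x\in\mathcal T$. Lemma A.4 gives $\|y\|\le C\rho^2/\nu$. Define $x^*\in\mathcal T$ by $Zx^*=\Pi(e+R)$. From $u=e+R-Zx-Zy$ we get
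$$Z(x-x^*)=-\Pi u-\Pi Zy,\qquad u-(I-\Pi)(e+R)=\Pi u-(I-\Pi)Zy.$$
Therefore

$$\|\theta^o-\theta_0-x^*\|+n^{-1/2}\|u-(I-\Pi)(e+R)\|\le C\rho^2/\nu.\tag{A8}$$

*Step 2: bounds for single columns.* Consider the vectors $P_0x_j^*$ for $j\in S$, and $n^{-1}P_0Z_j^{\mathrm T}(I-\Pi)(e+R)$ for $j\notin S$. Each is the image of $e+R$ under a fixed linear map of rank at most $r$ and operator norm at most $C/\sqrt n$. Apply Lemma A.1 to each map, with $t+\log p$ in place of $t$. Outside a further event of probability at most $e^{-t}$, all $p$ vectors have norm at most $C\omega$. By (A8),

$$\max_{j\in S}\|P_0(\theta_j^o-\theta_{0j})\|+\frac1n\max_{j\notin S}\|P_0Z_j^{\mathrm T}u\|\le C(\omega+\rho^2/\nu)\le C\lambda/C_3.\tag{A9}$$

Since $P_0\theta_{0j}=\theta_{0j}$, for large $C_3$ this gives $\|\theta_j^o\|\ge\|P_0\theta_j^o\|\ge(a+M_0)\lambda$ for all $j\in S$.

*Step 3: comparison of the objective values.* Put $\Delta=\widehat\theta-\theta^o$. It agrees with $\widehat\theta$ outside $S$, so Lemma A.3 gives $n\|\Delta\|^2\le C_0V(\Delta)$.

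For $j\notin S$, the vector $\Delta_j$ lies in the column space of $\widehat\Theta$. Lemma A.4, applied to the $K\times p$ matrices $\Theta_0$ and $\widehat\Theta$, gives $\|(I-P_0)\Delta_j\|\le C(\rho/\nu)\|\Delta_j\|$. Using (A6), (A9) and $\lambda x\le p_\lambda(x)+x^2$, we find
$$|\langle u,Z_j\Delta_j\rangle|\le\Big(\|P_0Z_j^{\mathrm T}u\|+\frac{C\rho}\nu\|Z_j^{\mathrm T}u\|\Big)\|\Delta_j\|\le\frac{Cn}{C_3}\big\{p_\lambda(\|\Delta_j\|)+\|\Delta_j\|^2\big\}.$$

For the columns in $S$, apply Lemma A.4 to $\Theta^o$ and $\widehat\Theta_S$. This is allowed because $\|\Delta\|\le\nu/4$ and the $r$th singular value of $\Theta^o$ is at least $\nu/2$. By (A7),
$$|\langle u,Z_S\Delta_S\rangle|=|\langle W,(I-P_1)\widehat\Theta_S(I-P_1')\rangle|\le\frac{4\|W\|_{op}}{\nu}\|\Delta\|^2\le\frac C\Gamma n\|\Delta\|^2.$$

Adding these bounds gives $2|\langle u,Z\Delta\rangle|\le C(\Gamma^{-1}+C_3^{-1})V(\Delta)$, which is at most $V(\Delta)/4$ for large $\Gamma$ and $C_3$. By Step 2 and (A2), $\mathrm{pen}_S(\theta^o)-\mathrm{pen}_S(\widehat\theta)\le V(\Delta)/8$. Hence

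$$0\ge Q(\widehat\theta)-Q(\theta^o)=V(\Delta)-2\langle u,Z\Delta\rangle-\{\mathrm{pen}_S(\theta^o)-\mathrm{pen}_S(\widehat\theta)\}\ge\tfrac58V(\Delta).$$

Thus $\Delta=0$. By Step 2, the common support of $\widehat\theta$ and $\theta^o$ is $S$. ∎

**Proof of Theorem 4.1.** For each $\alpha$, apply Lemma A.2 with $S=\emptyset$, $\eta=1/2$, and $t+K+r+k$ in place of $t$. Then $H\le2(rK+k)+t$, and the failure probabilities sum to at most $e^{-t}$. Outside these failures, for all $\alpha$ and all feasible $\theta$,

$$\tfrac12\|Z\theta-f\|^2-2A\sigma^2t\le\mathrm{IC}(\alpha,\theta)-\|e\|^2\le\tfrac32\|Z\theta-f\|^2+\tfrac32\mathrm{pen}(\theta)+8A\sigma^2(rK+k)+2A\sigma^2t.$$

Use the left inequality at $(\widehat\alpha,\widehat\theta)$. Use the right one at the comparator with $k=s$, where $\mathrm{pen}(\theta)\le32Ab\sigma^2s\{r+\log(p/s)\}$. Integrating over $t$ gives the result. ∎

**Proof of Theorem 4.2.** (i) The spline quasi-interpolant [23, Chapter XII] is a linear operator that approximates each function in our Hölder ball with uniform error at most $CK^{-d}$. Apply it to every $g_j$. By linearity, the resulting $\theta$ has at most $s$ nonzero columns and rank at most $\min(r,K)$. The moment condition gives $n^{-1}E\|Z\theta-f\|^2\le CsK^{-2d}$.

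If $r\le n^{1/(2d+1)}$, apply Theorem 4.1 with $K=\ell+\lceil(sn/r)^{1/(2d+1)}\rceil\ge r$. Both $sK^{-2d}$ and $rK/n$ then have the order of the first term of $\psi_n$, and $rs/n$ is the second term.

Otherwise, take $K=\ell+\lceil n^{1/(2d+1)}\rceil$ and use $K$ as the rank bound. Since $K\le Cr\le Cs$, both $sK^{-2d}$ and $K(K+s)/n$ have the order of the second term.

(ii) We first prove a reduction, with $c_1\in(0,1)$ a fixed constant. Let $1\le D\le n$ and $\mu^2=c_0D/n$. Suppose that $\mathcal G$ contains at least $e^{c_1D}$ functions whose pairwise differences $h$ satisfy

$$\sup_z\|h(z)\|^2\le\mu^2,\qquad\int_0^1\|h(z)\|^2dz\ge c_1\mu^2.\tag{A10}$$

We claim that, if $c_0$ is small enough in terms of $c_1$ and $\sigma$, the minimax risk is at least $cD/n$.

Put $q_0=c_1/8$ and $c_2=q_0/32$. Keep $M=\max\{2,\lfloor e^{c_2D}\rfloor\}$ of the functions, with mean vectors $f^1,\dots,f^M$. Then $\log M\ge c_2D/2$, and there are at most $e^{2c_2n}$ pairs.

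By (A10), $\|h(T)\|^2\ge c_1\mu^2/2$ with probability at least $c_1/2$. Since $X$ is standard normal, $(X^{\mathrm T}h(T))^2\ge c_1\mu^2/2$ with probability at least $q_0$. By Chernoff's bound, this happens for at least $nq_0/2$ observations, except with probability $e^{-nq_0/8}$. A union bound over the pairs shows that

$$\min_{i\ne j}\|f^i-f^j\|^2\ge nq_0c_1\mu^2/4\tag{A11}$$

with probability at least $2c_3:=1-e^{-q_0/16}$.

Given the design, the average Kullback–Leibler divergence from the $M$ models to the first one is $M^{-1}\sum_i\|f^i-f^1\|^2/(2\sigma^2)$. Its mean is at most $c_0D/(2\sigma^2)$. For small $c_0$, Markov's inequality shows that it exceeds $(\log M)/4$ with probability at most $c_3$.

On a set of designs of probability at least $c_3$, therefore, (A11) holds and the average divergence is at most $(\log M)/4$. For each such design, every test among the $M$ models has average error probability at least $1/10$. This follows from Fano's inequality if $M\ge3$ and from Pinsker's inequality if $M=2$. Apply it to the test that selects the $f^i$ nearest to $\widetilde f$. By (A11), the average risk is at least $c_3q_0c_1\mu^2/160$, which proves the claim.

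It remains to construct one family for each term of $\psi_n$. We use two forms of the Varshamov–Gilbert bound [21, Lemmas 4.7 and 4.10]:

- The cube $\{0,1\}^N$ contains at least $e^{N/8}$ points at pairwise Hamming distance at least $N/4$.
- If $p\ge4s$, there are at least $\exp\{0.2\,s\log(p/s)\}$ vectors in $\{0,1\}^p$ with exactly $s$ ones and pairwise distance at least $s/2$.

*First and second terms.* Fix a nonzero smooth function $\chi$ with $0\le\chi\le1$ and support in $(0,1)$. Let $u\le s$ and $v$ be positive integers with $uv^{2d+1}\le sn$, and put $D=uv$. Choose $u$ disjoint blocks of $\lfloor s/u\rfloor$ predictors. For $w\in\{0,1\}^{u\times v}$ and $j$ in block $i$, set
$$g_j(z)=\frac\mu{\sqrt s}\sum_{l=1}^vw_{il}\,\chi(vz-l+1),$$
and set all other components to zero.

The components span a space of dimension at most $\min(u,v)$. Their Hölder norms are at most $C\mu s^{-1/2}v^d\le C\sqrt{c_0}$, which is below $\Lambda$ for small $c_0$. Let $w$ range over the first packing above, with $N=uv$. The differences then satisfy $\sup\|h\|^2\le\mu^2$ and $\int\|h\|^2\ge(\mu^2/8)\int\chi^2$, so (A10) holds. The two choices
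$$(u,v)=\big(r,\lfloor(sn/r)^{1/(2d+1)}\rfloor\big),\qquad(u,v)=\big(s,\lfloor\min\{r,n^{1/(2d+1)}\}\rfloor\big)$$
give families in $\mathcal G$. For them, $D/n$ is within a factor of two of the first and the second term of $\psi_n$, respectively.

*Third term.* Put $D=s\log(ep/s)$ and take the constant functions $g=\mu w/\sqrt{2s}$. If $p\ge4s$, let $w$ range over the second packing. Otherwise use the first packing on $s$ fixed coordinates. These functions lie in $\mathcal G$ for small $c_0$. For a numerical $c_1$, they satisfy (A10) and number at least $e^{c_1D}$.

In all three cases $D\le n\psi_n\le n$, so the reduction applies. The largest of the three terms is at least $\psi_n/3$, which proves (ii). ∎
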